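# Counting Query Sequences: A Simple Proof of the Regret Bound for Generate-and-Select

Claude

*Autonomous unpublished manuscript*

## Abstract

Generate-and-select (GaS) runs Bayesian optimization over a growing pool of candidates proposed by a language model. For Gaussian process Thompson sampling, Sharma, Frazier, and Astudillo bound its Bayesian regret by a support term, a discovery term, and a selection term. We derive this bound from two applications of the elementary inequality for the maximum of finitely many Gaussians. The main idea is to attach one Gaussian variable to each possible sequence of queries. The cumulative selection error is at most the expected maximum of these variables, and the factor $\sqrt T$ comes from counting them. The proof is self-contained and needs no confidence bounds, tail estimates, stopping times, or Cauchy–Schwarz step over rounds. All constants are explicit. We also show that the original statement needs a correction for nonconstant prior means, and we prove the corrected bound for every mean.

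## 1. Introduction

Language models can supply candidates for Bayesian optimization (BO) in domains too large to enumerate. In the GaS framework of Sharma et al., the proposals accumulate in a pool, and a surrogate model decides which member to evaluate. Their main theoretical result (Theorem 6) treats Gaussian process (GP) Thompson sampling. In the notation of Section 2, it reads

$$
\mathrm{Regret}(T)\le T\varepsilon_{\rm sup}
+\frac{4\sqrt2\,\kappa\sqrt{\mathbb E[1+\log(2n)]}}{p_{\rm dis}}
+\widetilde O\Big(\mathbb E\sqrt{T\,\Gamma_T(A)}\Big),
\tag{1}
$$

where $A$ is the set of points the generator can reach and $n=|A|$.

The difficulty lies in the last term, for which Sharma et al. invoke the confidence-bound analysis of Russo and Van Roy (2014). The shortest alternatives we know use a moment bound for a standardized posterior sample (Takeno et al., 2024) or an entropy-weighted maximal inequality (O'Donoghue and Lattimore, 2021; Menet et al., 2026). Each bounds the error of one round by the uncertainty at a randomly selected point and then combines the rounds. Appendix A compares these arguments with ours.

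This raises a question: *can the whole horizon be handled at once, using only queries that are fixed in advance?*

It can. A GP's posterior covariance depends on the locations of the observations but not on their values. Hence the total perturbation that Thompson sampling would add along a fixed query sequence is a Gaussian variable, and its variance is $O(\Gamma_T(A))$. There are $n^T$ sequences, and the algorithm follows one of them.

**Contributions.**

- We bound the selection error by a single maximum of $n^T$ Gaussians (Section 3.3).
- We bound the discovery error by a one-step contraction, which removes the need for a discovery time or a second-moment bound on the range of the objective (Section 3.2).
- We recover (1) with a discovery term at least four times smaller. For nonconstant prior means, we identify an additional term and show that it is necessary (Section 4).

## 2. Problem setting

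We use the model of Sharma et al. (Appendices C.1–C.4).

**Optimization objective.** The domain $\mathcal X$ is finite. A latent variable $\theta$ determines the objective $f$ and side information $\eta$. Given $\eta$, we have $f\sim\mathcal{GP}(m,k)$, where $k(x,x)\le\kappa^2$ for all $x$. The kernel may be singular. We write $\max_B g$ for $\max_{x\in B}g(x)$ and break ties by a fixed rule.

**Generative model.** The side information determines a nonempty reachable set $A=\mathcal X_{\mathcal G}(\eta)$ of size $n$. In round $t$, the generator uses $\eta$, the past data, and fresh randomness to propose a nonempty batch $\mathcal P_t\subseteq A$. The pool is $\mathcal X_t=\mathcal P_1\cup\dots\cup\mathcal P_t$, with $\mathcal X_0=\emptyset$. The history $\mathcal F_t$ consists of $\eta$, the first $t$ batches, and the first $t-1$ queries and observations. Let $x^*_{\mathcal G}$ maximize $f$ over $A$.

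**Assumption 1** (Discovery). *For some $p_{\rm dis}>0$ and every $t\ge1$,*

$$
\mathbb P(x^*_{\mathcal G}\in\mathcal P_t\mid\mathcal F_{t-1},\theta)\ge p_{\rm dis}
\quad\text{almost surely on }\{x^*_{\mathcal G}\notin\mathcal X_{t-1}\}.
$$

**Surrogate model and acquisition rule.** Using fresh randomness, the algorithm draws $\tilde f_t$ from the law of $f$ given $\mathcal F_t$. It queries a maximizer $x_t$ of $\tilde f_t$ over $\mathcal X_t$ and observes $y_t=f(x_t)+\varepsilon_t$. The noise variables are independent $\mathcal N(0,\sigma^2)$, with $\sigma>0$.

For a fixed sequence of points $b$, let $K_b$ be the posterior covariance matrix of $f$ after one noisy observation at each entry of $b$. By Gaussian conditioning, $K_b$ does not depend on the observed values, and its diagonal entries lie in $[0,\kappa^2]$. The probabilities of the algorithm's proposals and selections depend only on the observed history, so they cancel in Bayes' rule. Thus

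$$
f\mid\mathcal F_t\sim\mathcal N(\mu_t,K_{x_{<t}}),
\tag{2}
$$

where $x_{<t}=(x_1,\dots,x_{t-1})$, $\mu_t$ is the posterior mean, and $\mu_1=m$.

**Regret and information gain.** Define

$$
\mathrm{Regret}(T)=\sum_{t=1}^T\mathbb E\big[\max_{\mathcal X}f-f(x_t)\big],
\qquad
\varepsilon_{\rm sup}=\mathbb E\big[\max_{\mathcal X}f-\max_Af\big].
$$

For each value of $\eta$, let $\Gamma_T(A)=\max_{a\in A^T}I(f_A;y^a)$. Here $f_A$ is the restriction of $f$ to $A$, and $y^a$ is a vector of noisy observations along the fixed sequence $a$. Finally, set

$$
C=\frac{2\kappa^2}{\log(1+\kappa^2/\sigma^2)},
$$

with the limiting value $2\sigma^2$ if $\kappa=0$.

## 3. Regret analysis

Until Section 3.4, we condition on $\eta$, so that $A$, $n$, and $\Gamma_T(A)$ are deterministic.

### 3.1. Regret decomposition

As in Sharma et al., we split the regret of round $t$ into three nonnegative gaps:

$$
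\max_{\mathcal X}f-f(x_t)
=\underbrace{\max_{\mathcal X}f-\max_Af}_{\text{support error}}
+\underbrace{\max_Af-\max_{\mathcal X_t}f}_{\text{discovery error }d_t}
+\underbrace{\max_{\mathcal X_t}f-f(x_t)}_{\text{selection error }s_t}.
\tag{3}
$$

We control the last two with the same textbook inequality (e.g., Boucheron et al., 2013, Section 2.5).

**Lemma 1** (Gaussian maximum). *If $Z_1,\dots,Z_N$ are centered Gaussian variables with variances at most $v$ and arbitrary dependence, then $\mathbb E\max_iZ_i\le\sqrt{2v\log N}$.*

*Proof.* For $\lambda>0$, Jensen's inequality gives

$$
e^{\lambda\mathbb E\max_iZ_i}\le\sum_i\mathbb E e^{\lambda Z_i}\le Ne^{\lambda^2v/2}.
$$

Take logarithms, divide by $\lambda$, and take the infimum over $\lambda$. □

### 3.2. Bounding the discovery regret

**Lemma 2** (Discovery regret). *Under Assumption 1,*

$$
\sum_{t=1}^T\mathbb E d_t\le\frac{\mathbb E d_1}{p_{\rm dis}},
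\qquad
\mathbb E d_1\le\kappa\sqrt{2\log n}+\mathbb E\big[\max_Am-\max_{\mathcal P_1}m\big].
$$

*Proof.* The pool only grows, so $d_t\le d_{t-1}\mathbf 1\{x^*_{\mathcal G}\notin\mathcal P_t\}$ for $t\ge2$. The gap $d_{t-1}$ is determined by $(\mathcal F_{t-1},\theta)$ and vanishes if $x^*_{\mathcal G}\in\mathcal X_{t-1}$. Assumption 1 therefore gives $\mathbb E d_t\le(1-p_{\rm dis})\mathbb E d_{t-1}$. Summing the geometric series proves the first claim.

For the second, Lemma 1 gives $\mathbb E\max_Af\le\max_Am+\kappa\sqrt{2\log n}$, while (2) gives $\mathbb E[\max_{\mathcal P_1}f\mid\mathcal F_1]\ge\max_{\mathcal P_1}m$. □

### 3.3. Bounding the selection regret

**Lemma 3** (Selection regret). *For every $T\ge1$,*

$$
\sum_{t=1}^T\mathbb E s_t\le\sqrt{2C\,T\,\Gamma_T(A)\log n}.
$$

*Proof.* Draw independent standard Gaussian vectors $\xi_1,\dots,\xi_T\in\mathbb R^{\mathcal X}$, independently of $\theta$, the noise, and the generator's randomness. By (2), we may implement Thompson sampling as $\tilde f_t=\mu_t+K_{x_{<t}}^{1/2}\xi_t$. For every fixed sequence $a\in A^T$, define

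$$
S(a)=\sum_{t=1}^T\big(K_{a_{<t}}^{1/2}\xi_t\big)(a_t).
$$

Given $\mathcal F_t$, the pool is fixed, and $f$ and $\tilde f_t$ are independent with the same law. Hence $\mathbb E\max_{\mathcal X_t}f=\mathbb E\tilde f_t(x_t)$ and $\mathbb E f(x_t)=\mathbb E\mu_t(x_t)$. Subtracting and summing,

$$
\sum_{t=1}^T\mathbb E s_t=\mathbb E\,S(x_1,\dots,x_T)\le\mathbb E\max_{a\in A^T}S(a).
\tag{4}
$$

For fixed $a$, the matrices $K_{a_{<t}}$ are deterministic. Thus $S(a)$ is a sum of independent centered Gaussians with variances $v_t=K_{a_{<t}}(a_t,a_t)\in[0,\kappa^2]$, and

$$
\operatorname{Var}S(a)=\sum_{t=1}^Tv_t
\le C\sum_{t=1}^T\tfrac12\log\Big(1+\frac{v_t}{\sigma^2}\Big)
=C\,I(f_A;y^a)\le C\,\Gamma_T(A).
\tag{5}
$$

The first inequality holds because the concave function $\frac C2\log(1+v/\sigma^2)$ equals $v$ at both ends of $[0,\kappa^2]$. The equality after it is the chain rule for mutual information: given the earlier observations, $y^a_t$ is Gaussian with variance $\sigma^2+v_t$, and given $f_A$ as well, it is Gaussian with variance $\sigma^2$.

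Now apply Lemma 1 to (4), with $N=n^T$ and $v=C\,\Gamma_T(A)$. □

**Interpretation.** The realized queries depend on the vectors $\xi_t$, so $S(x_1,\dots,x_T)$ need not be Gaussian. Its distribution is never needed, because it lies below $\max_aS(a)$ pointwise. This one comparison removes the adaptivity of both the generator and the acquisition rule.

### 3.4. Main result

From here on, expectations also average over $\eta$. Let

$$
\delta=\mathbb E\big[\max_Am-\max_{\mathcal P_1}m\big].
$$

This quantity is zero if the prior is centered or, more generally, if $m$ is constant on $A$.

**Theorem 4** (GP regret bound). *Under Assumption 1, for every prior mean and every $T\ge1$,*

$$
\begin{aligned}
\mathrm{Regret}(T)
&\le T\varepsilon_{\rm sup}+\frac{\mathbb E d_1}{p_{\rm dis}}
+\mathbb E\sqrt{2C\,T\,\Gamma_T(A)\log n}\\
&\le T\varepsilon_{\rm sup}+\frac{\kappa\,\mathbb E\sqrt{2\log n}+\delta}{p_{\rm dis}}
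+\mathbb E\sqrt{2C\,T\,\Gamma_T(A)\log n}.
\end{aligned}
$$

*Proof.* Sum (3) over $t$, apply Lemmas 2 and 3 conditionally on $\eta$, and average over $\eta$. □

## 4. Comparison with the original bound

### 4.1. Constant prior means

When $\delta=0$, Theorem 4 implies (1). For the discovery term, Jensen's inequality gives

$$
\kappa\,\mathbb E\sqrt{2\log n}\le\sqrt2\,\kappa\sqrt{\mathbb E[1+\log(2n)]},
$$

which is one quarter of the numerator in (1).

The selection term is at most $\sqrt{2C\log|\mathcal X|}\;\mathbb E\sqrt{T\,\Gamma_T(A)}$. The bound of Russo and Van Roy (2014, Proposition 5), on which the $\widetilde O$ in (1) rests, has the same dependence on the noise level and a logarithm of the number of actions. It also has a logarithmic factor in $T$, which is absent here.

### 4.2. General prior means

Sharma et al. place no restriction on $m$. Their Lemma 5, however, asserts that the range $R=\max_Af-\min_Af$ satisfies

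$$
\mathbb E R^2\le8\kappa^2\,\mathbb E[1+\log(2n)],
$$

and this estimate omits the variation of $m$. Since $d_1\le R$, the first line of Theorem 4 implies (1) in every instance where the estimate holds. In general, both the estimate and (1) can fail.

**Proposition 5** (The mean term is necessary). *Bound (1) is false for unrestricted $m$, and the coefficient $1$ of $\delta/p_{\rm dis}$ in Theorem 4 cannot be replaced by a smaller constant.*

*Proof.* Take $\mathcal X=A=\{0,1\}$, $\kappa=\sigma=1$, $m(0)=0$, and $m(1)=\Delta>0$. Let the prior covariance be $uI$ for any $u\in[0,1]$. In each round, let the generator propose one independent uniform point. Then $\varepsilon_{\rm sup}=0$, $p_{\rm dis}=1/2$, and $\delta=\Delta/2$.

The event $\{\mathcal X_t=\{0\}\}$ has probability $2^{-t}$, is independent of $f$, and forces $x_t=0$. Instantaneous regret is nonnegative, so

$$
\mathrm{Regret}(T)\ge\sum_{t=1}^T2^{-t}\,\mathbb E[f(1)-f(0)]=(1-2^{-T})\frac{\delta}{p_{\rm dis}}.
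$$

No term on the right of (1) depends on $\Delta$. In the final bound of Theorem 4, only $\delta$ does. Letting $\Delta\to\infty$ for each fixed $T$ refutes (1) and forces the coefficient to be at least $1-2^{-T}$. Since $T$ is arbitrary, the coefficient is at least $1$. □

**Instance-dependent constants.** One could instead allow the $\widetilde O$ in (1) to hide constants depending on $m$, $k$, and $p_{\rm dis}$. Under that reading, Theorem 4 gives (1) for every fixed mean function whenever $\mathbb E\sqrt{\Gamma_1(A)}>0$, because $\delta/p_{\rm dis}$ does not grow with $T$. If the information gain vanishes, the example with $u=0$ refutes this reading as well.

## 5. Conclusion

The GaS regret bound reduces to a geometric series and two Gaussian maxima. A maximum over the $n$ reachable points controls discovery, and a maximum over the $n^T$ query sequences controls selection. The second argument does not use Assumption 1 or the nesting of the pools. It therefore also proves the usual Bayesian regret bound for GP Thompson sampling on a finite domain, with fixed or changing action sets.

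## References

Marc Abeille and Alessandro Lazaric. Linear Thompson sampling revisited. In *International Conference on Artificial Intelligence and Statistics*, 2017.

Stéphane Boucheron, Gábor Lugosi, and Pascal Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

Benjamin Doerr, Daniel Johannsen, and Carola Winzen. Multiplicative drift analysis. *Algorithmica*, 64:673–697, 2012.

Nicolas Menet, Aleksandar Terzić, Michael Hersche, Andreas Krause, and Abbas Rahimi. Thompson sampling via fine-tuning of LLMs. In *International Conference on Learning Representations*, 2026. arXiv:2510.13328.

Brendan O'Donoghue and Tor Lattimore. Variational Bayesian optimistic sampling. *Advances in Neural Information Processing Systems*, 34, 2021. arXiv:2110.15688.

Daniel Russo and Benjamin Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 39(4):1221–1243, 2014.

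Shorya Sharma, Peter I. Frazier, and Raul Astudillo. Generate-and-Select: A simple framework for Bayesian optimization with LLM proposals. Manuscript.

Niranjan Srinivas, Andreas Krause, Sham Kakade, and Matthias Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In *International Conference on Machine Learning*, 2010.

Shion Takeno, Yu Inatsu, Masayuki Karasuyama, and Ichiro Takeuchi. Posterior sampling-based Bayesian optimization with tighter Bayesian regret bounds. In *International Conference on Machine Learning*, 2024. arXiv:2311.03760.

Shion Takeno and Shogo Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. *arXiv preprint arXiv:2603.09276*, 2026.

Yifan Zhu, John C. Duchi, and Benjamin Van Roy. Prior diffusiveness and regret in the linear-Gaussian bandit. *arXiv preprint arXiv:2601.02022*, 2026.

## A. Related work

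We group earlier analyses by how they control the posterior sample at the selected point, and then list the ingredients we borrow.

### A.1. Analyses based on confidence bounds

Russo and Van Roy (2014) insert an upper confidence bound into the regret. They choose a schedule of widths, bound the expected excess of the objective over the confidence bound, and sum the widths by Cauchy–Schwarz. Confidence bounds also underlie recent results on the second moment of regret (Takeno and Iwazaki, 2026) and on diffuse priors in linear bandits (Zhu et al., 2026).

The closest predecessor of Lemma 3 is Takeno et al. (2024). For a centered GP with unit variance on a fixed set of $n$ points, they obtain

$$
\sqrt{C\,T\,\Gamma_T\,\big(2+2\log(n/2)\big)}.
$$

The rate in Lemma 3 is therefore known, and our constant is only slightly smaller. Their proof and ours share the posterior-sampling identity and the variance estimate (5). To connect the two, they establish a simultaneous confidence bound at every level, deduce a second-moment bound for the positive part of the standardized sample at $x_t$, and combine the rounds by Cauchy–Schwarz and Jensen. We replace these three steps with the pointwise comparison in (4) and Lemma 1, which the discovery bound already uses.

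### A.2. Analyses based on entropy

O'Donoghue and Lattimore (2021) use cumulant generating functions to bound the expected value of each arm conditional on its being optimal. This gives a per-round bound weighted by the posterior probabilities of optimality. Menet et al. (2026) develop this approach into an information-gain bound for a variational form of Thompson sampling. Their bound has the average entropy of the policy in place of $\log n$, so it can be sharper when the policy is concentrated. That refinement is not needed for (1), and our proof never examines the distribution of the selected point.

### A.3. Sources of the ingredients

The model and decomposition (3) are due to Sharma et al. The equality in (4) rests on the posterior-sampling identity of Russo and Van Roy (2014), in the form used by Takeno et al. (2024). Writing a posterior sample as its mean plus a transformed noise vector is standard; see Abeille and Lazaric (2017). Calculation (5) is from Srinivas et al. (2010), who also use the fact that posterior covariances do not depend on observed values. The contraction in Lemma 2 is an instance of multiplicative drift (Doerr et al., 2012).

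The step that is new, to our knowledge, is the reduction of cumulative Thompson sampling regret to one Gaussian maximum indexed by query sequences.
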